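# Value Iteration in Deterministic Dynamic Programming: A Short Proof of the Monotone Convergence Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the monotone convergence principle of Kamihigashi and Yao. The principle concerns an initial function that lies below both the value function and its own image under the modified Bellman operator. It says that the iterates increase to a fixed point, which is the value function if a transversality-like condition holds. We cap each finite-horizon payoff by the infinite-horizon payoff of the same path, and show that the operator acts on the resulting values by adding one period to the horizon. Both conclusions follow from this identity, without the optimality equation or a verification lemma. The state space, the constraint correspondence, and the nonnegative discount factor are arbitrary. For a zero discount factor we use the conventions $0\cdot(-\infty)=-\infty$ and $0\cdot(+\infty)=0$.

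**Keywords:** Dynamic programming, Bellman operator, value iteration, transversality condition.

**AMS Subject Classifications:** 90C39; 47N10

## 1 Introduction

Value iteration is the basic method for solving an infinite-horizon dynamic program. With bounded returns and a discount factor below one, its convergence follows from the contraction mapping theorem [1]. Outside that setting the Bellman operator can have many fixed points, and the outcome depends on the initial function. See [2, 3] for abstract treatments based on regularity and stability of policies.

For deterministic problems, Kamihigashi [4, Theorem 2.2] obtained convergence from below without any topology, assuming that the constraint sets are nonempty and that the value function is nowhere $+\infty$. Kamihigashi, Reffett, and Yao [5] gave a simpler proof using Kleene's fixed point theorem. Kamihigashi and Yao [6, Theorem 3.1] then removed both assumptions by working with the modified Bellman operator of [7]. Their *monotone convergence principle* starts from a function below the value function that the operator maps upward. The iterates increase to a fixed point, and a transversality-like condition identifies this fixed point with the value function.

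The proof in [6], the only one we know at this generality, rests on three separate results:

1. The value function satisfies the optimality equation [6, Theorem 2.1].
2. The limit of the iterates is a fixed point [6, Lemma 6.2].
3. Under the transversality-like condition, every fixed point above the initial function dominates the value function [6, Lemma 6.3].

In this paper we replace the three by one computation. We score a path by the smaller of two numbers: its infinite-horizon payoff, and its $n$-period payoff with the initial function as terminal reward. Prefixing a state to the path transforms both numbers by the same monotone map. Hence the operator turns the best score at horizon $n$ into the best score at horizon $n+1$. The best score over all horizons is then the fixed point, and the transversality-like condition makes it equal to the best infinite-horizon payoff. We use no result from the literature and impose no further hypothesis, apart from specifying the product of a zero discount factor with $\pm\infty$.

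Section 2 describes the model. Section 3 states the principle and relates our argument to earlier ones. Section 4 comments on the zero discount factor and on the penalty method of [6]. Section 5 contains the proofs.

## 2 Dynamic Programming

We work in the framework of [6]. The data are a set $X$, a correspondence $\Gamma$ from $X$ to itself with possibly empty values, a return function $u$ from the graph of $\Gamma$ to $[-\infty,\infty)$, and a discount factor $\beta\ge 0$. We write $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$, and set $\sup\emptyset=-\infty$ and $\beta^0=1$. For the case $\beta=0$ we also set

$$0\cdot(-\infty)=-\infty,\qquad 0\cdot(+\infty)=0. \tag{1}$$

A path $p=\{x_t\}_{t=0}^\infty$ is *feasible* if $x_{t+1}\in\Gamma(x_t)$ for every $t$. Fix $\mathrm L\in\{\liminf,\limsup\}$. The payoffs of a feasible path are

$$S_n(p)=\sum_{t=0}^{n-1}\beta^t u(x_t,x_{t+1}),\qquad U(p)=\operatorname*{L}_{n\uparrow\infty}S_n(p), \tag{2}$$

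with $S_0(p)=0$. The *value function* $v^*$ assigns to $x$ the supremum of $U$ over the feasible paths with $x_0=x$. Let $\check\Pi$ be the set of feasible paths with $U(p)>-\infty$.

Let $W$ be the set of all functions $X\to[-\infty,\infty]$, ordered pointwise. Put $\check\Gamma(x)=\{y\in\Gamma(x):u(x,y)>-\infty\}$. The *modified Bellman operator* $\check B:W\to W$ is given by

$$(\check Bv)(x)=\sup_{y\in\check\Gamma(x)}\{u(x,y)+\beta v(y)\}. \tag{3}$$

Let $P(x)$ be the set of paths with $x_0=x$ and $x_{t+1}\in\check\Gamma(x_t)$ for every $t$. On $P(x)$ each $S_n$ is real. Any other feasible path starting at $x$ has $S_n=-\infty$ for large $n$, so

$$v^*(x)=\sup_{p\in P(x)}U(p). \tag{4}$$

For $a\in\mathbb R$ and $b\in[-\infty,\infty]$, the maps

$$r\mapsto a+\beta r,\qquad r\mapsto\min\{r,b\} \tag{5}$$

on $[-\infty,\infty]$ are nondecreasing and commute with all suprema, including the empty one. This is also true when $\beta=0$, since the first map then sends $-\infty$ to $-\infty$ and everything else to $a$. In particular, $\check B$ preserves order.

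## 3 The Monotone Convergence Principle

The following is [6, Theorem 3.1].

**Theorem 3.1.** *Suppose that $\underline v\in W$ satisfies*

$$\underline v\le v^*, \tag{6}$$

$$\underline v\le\check B\underline v. \tag{7}$$

*Then $\check B^n\underline v$ increases pointwise to a fixed point $\underline v^*$ of $\check B$. If in addition*

$$\liminf_{t\uparrow\infty}\beta^t\underline v(x_t)\ge 0\quad\text{for every }\{x_t\}_{t=0}^\infty\in\check\Pi, \tag{8}$$

*then $\underline v^*=v^*$.*

*Proof.* See Subsection 5.2. $\square$

The optimality equation, which is an input to the proof in [6], now becomes a by-product. We also obtain the limit of value iteration whether or not (8) holds.

**Corollary 3.1.** (i) *We have $\check Bv^*=v^*$.* (ii) *If $\underline v\in W$ satisfies (6) and (7), then for every $x\in X$,*

$$\underline v^*(x)=\sup_{p\in P(x)}\min\Big\{U(p),\ \sup_{n\in\mathbb Z_+}\big[S_n(p)+\beta^n\underline v(x_n)\big]\Big\}. \tag{9}$$

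*Proof.* See Subsection 5.3. $\square$

Several ingredients of our argument are classical. Splitting a path after its first step is the usual way to derive the optimality equation; see [1, 7] and [6, Subsection 6.2]. It is also standard to view the $n$th iterate as the value of an $n$-period problem, and to compare finite- and infinite-horizon payoffs through a terminal condition [1, 4, 8]. Bertsekas [2, Propositions 3.1 and 3.2] makes such a comparison directly on the iterates. That gives one inequality, and he obtains the other from the optimality equation, which he takes as a hypothesis.

What we add, and have not found in earlier work, is the cap by $U(p)$. With the cap, the first-step decomposition yields the iterates themselves in a form that cannot exceed $v^*$. The two inequalities between $\underline v^*$ and $v^*$ then need no separate proofs, and the same decomposition gives the fixed point property.

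## 4 Comments on Zero Discounting and Penalties

The statement in [6] allows $\beta=0$ but does not define $0\cdot(\pm\infty)$. It would be false under the alternative convention $0\cdot(\pm\infty)=0$. To see this, take $X=\{a,b\}$, $\Gamma(a)=\{b\}$, $\Gamma(b)=\emptyset$, and $u(a,b)=0$. There are no feasible paths, so $\underline v=v^*\equiv-\infty$ satisfies (6)–(8), yet $(\check B\underline v)(a)=0$. If $\Gamma$ is nonempty-valued, the theorem is immediate under that convention, because $\check Bv=v^*$ for every $v\in W$.

We do not reprove the application to penalty methods in [6, Proposition 5.1]. Its part (ii), which asserts that the penalized value functions converge to $v^*$, needs an additional hypothesis. Take $X=[0,\infty)$ and $\beta\in(0,1)$, with $\Gamma(0)=\{0\}$ and $\Gamma(x)=\{0,1/x\}$ for $x>0$. Let $u(x,0)=0$, $u(x,1/x)=1$, and $\underline v\equiv0$. Assumptions 5.1–5.3 of [6] hold, and $v^*(0)=0$. With a penalty of $i$ times the squared distance to the graph of $\Gamma$, the path $0,M,1/M,M,\dots$ earns at least $\beta/(1-\beta)-i/M^2$. Letting $M\uparrow\infty$ shows that every penalized value at $0$ is at least $\beta/(1-\beta)$. This has no bearing on Theorem 3.1.

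## 5 Proofs

### 5.1 Preliminary Result

Fix any $\underline v\in W$. For $p=\{x_t\}_{t=0}^\infty\in P(x)$ and $n\in\mathbb Z_+$, define the finite-horizon payoff and its capped version by

$$J_n(p)=S_n(p)+\beta^n\underline v(x_n),\qquad C_n(p)=\min\{J_n(p),U(p)\}. \tag{10}$$

For a set of horizons $I\subset\mathbb Z_+$, write $I+1=\{n+1:n\in I\}$ and let

$$w_I(x)=\sup_{n\in I}\ \sup_{p\in P(x)}C_n(p). \tag{11}$$

**Lemma 5.1.** *For every $I\subset\mathbb Z_+$ we have $\check Bw_I=w_{I+1}$.*

*Proof.* The elements of $P(x)$ are exactly the paths $xp$ obtained by putting $x$ in front of some $p\in P(y)$ with $y\in\check\Gamma(x)$. For such a path, $S_{n+1}(xp)=u(x,y)+\beta S_n(p)$, whence

$$J_{n+1}(xp)=u(x,y)+\beta J_n(p),\qquad U(xp)=u(x,y)+\beta U(p). \tag{12}$$

(If $\beta=0$, the second equality holds because $U(p)=S_1(p)$ is real.) The map $r\mapsto u(x,y)+\beta r$ is nondecreasing, so $C_{n+1}(xp)=u(x,y)+\beta C_n(p)$. It also commutes with suprema, so

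$$(\check Bw_I)(x)=\sup_{y\in\check\Gamma(x)}\ \sup_{n\in I}\ \sup_{p\in P(y)}C_{n+1}(xp)=w_{I+1}(x).\qquad\square$$

### 5.2 Proof of Theorem 3.1

Since $J_0(p)=\underline v(x)$ on $P(x)$, (4) and (6) give $w_{\{0\}}=\min\{\underline v,v^*\}=\underline v$. Thus $\check B^n\underline v=w_{\{n\}}$ for all $n$, by Lemma 5.1. This sequence is nondecreasing by (7), as $\check B$ preserves order. Its limit is therefore $\underline v^*=w_{\mathbb Z_+}=w_{\mathbb N}$, and Lemma 5.1 with $I=\mathbb Z_+$ says that $\check B\underline v^*=\underline v^*$.

Now assume (8), and let $p\in P(x)$. If $U(p)>-\infty$, then $p\in\check\Pi$, and (8) gives the middle inequality in

$$U(p)\le\limsup_{n\uparrow\infty}S_n(p)\le\limsup_{n\uparrow\infty}J_n(p)\le\sup_{n}J_n(p). \tag{13}$$

Hence $\sup_n C_n(p)=U(p)$, an equality that is trivial if $U(p)=-\infty$. Taking the supremum over $p\in P(x)$ yields $\underline v^*(x)=v^*(x)$. $\square$

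### 5.3 Proof of Corollary 3.1

For part (i), use Lemma 5.1 with $\underline v\equiv+\infty$. Then $J_0(p)=+\infty$, while $J_1(p)$ equals $+\infty$ if $\beta>0$ and $U(p)$ if $\beta=0$. So $C_0=C_1=U$, and $\check Bw_{\{0\}}=w_{\{1\}}$ reads $\check Bv^*=v^*$.

Part (ii) is the equality $\underline v^*=w_{\mathbb Z_+}$ from the first paragraph of Subsection 5.2, with the supremum over $n$ moved inside the minimum. $\square$
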